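# Interior-Point Methods Can Simulate Message-Passing Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Message-passing graph neural networks (MPNNs) can simulate interior-point methods (IPMs) for linear optimization problems (LPs). This fact has been used to explain why they learn to solve LPs well. Here, we prove a converse for LPs without zero costs and for networks whose messages are linear in the constraint matrix. On bounded families of instances of arbitrary size, every such MPNN without global aggregation is uniformly approximated by a fixed linear combination of the iterates of one IPM run. Almost every schedule of step lengths and barrier parameters works. Furthermore, under arbitrarily small random perturbations of its hyperparameters, the practical IPM computes color refinement, and its log of step lengths and duality measures distinguishes the same instances of a given size as MPNNs do. The central path alone does not have this power.

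## 1 INTRODUCTION

*Message-passing graph neural networks* (MPNNs) have become a standard model for learning on *linear optimization problems* (LPs) and their integer counterparts (Gasse et al., 2019). Their success is commonly explained by showing that they can imitate a classical solver.

Qian et al. (2024) give such an explanation for *interior-point methods* (IPMs). They prove that one primal–dual iteration on an LP with $m$ constraints can be carried out in $O(m)$ message-passing steps, and they train networks on the intermediate iterates. In a related line of work, Chen et al. (2023) show that MPNNs separate the same LPs as *color refinement*, the one-dimensional Weisfeiler–Leman algorithm. Together, these results bound what the solver can see by what the network can see.

This leaves open whether the two are equally powerful. That is, *can an IPM simulate an MPNN?* One would expect not. An MPNN has arbitrary width and arbitrary update functions. An IPM stores two numbers per node and follows a fixed Newton rule. Its only freedom in each iteration is two scalars shared by all nodes, the step length and the barrier parameter.

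In this paper, we show that these two scalars suffice. First, for almost every sequence of them, a linear readout of the iterates approximates any given MPNN, uniformly over bounded instances of all sizes. Secondly, on an LP with $k$ colors, the iterate of a slightly randomized practical IPM separates all colors after $k+1$ iterations. Thirdly, the log of this solver is a complete invariant for color refinement. All three results assume that no cost coefficient is zero. They concern the kind of network used by Chen et al. (2023) and in the proofs of Qian et al. (2024), whose messages are linear in the edge weights.

*In summary, the simulation between MPNNs and IPMs runs in both directions: the solver has the full separating power of the networks that imitate it.*

### 1.1 Additional related works

**Solvers and color refinement** Mladenov et al. (2012) observed that equitable partitions are preserved by the computations of the log-barrier method, and Grohe et al. (2014) developed this into a dimension reduction for LPs. Permenter and Parrilo (2020) construct subspaces containing the central path of a conic problem. Simulation results are also known for first-order methods and for quadratic and semidefinite problems (Li et al., 2024; Qian and Morris, 2025, 2026). All of these are upper bounds on what a solver distinguishes, and we know of no matching lower bound. Kersting et al. (2014) compute color refinement by an optimization method, but they apply it to an auxiliary problem designed for that purpose.

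**Expressivity of narrow MPNNs** MPNNs match color refinement on graphs (Morris et al., 2019; Xu et al., 2019), even with one-dimensional features and generic parameters (Amir et al., 2023; Bravo et al., 2024). The latter results rely on a pointwise activation with a tunable argument, which a Newton step does not provide.

**Control theory** We treat the schedule as a control. We borrow the idea of generating new directions from large translations from Jurdjevic and Kupka (1985), and the expansion of an iteration over trees from Butcher (1972). Dimension counts for reachable sets are standard in discrete-time control (Jakubczyk and Sontag, 1990). Mudrik et al. (2026) study reachability for first-order methods.

## 2 BACKGROUND

**Notation** We write $\circ$ for the entrywise product, $\mathbf 1_S$ for the indicator vector of $S$, and $D(u)$ for the diagonal matrix with diagonal $u$. Norms are supremum norms, and arithmetic is exact.

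**Linear optimization problems** An instance $I=(A,b,c)$ with $A\in\mathbb R^{m\times n}$ asks to minimize $c^{\mathsf T}x$ subject to $Ax\ge b$ and $x\ge0$. It has *nonzero costs* if $c_i\ne0$ for all $i$. A family of instances is *bounded* if the entries of $b$ and $c$ come from one finite set and the absolute row and column sums of $A$ have a common bound. The sizes $n$ and $m$ are unrestricted.

**Interior-point methods** Collect the primal and dual variables in $z=(x,w)$ and their complementary slacks in $y=(s,r)$. Set

$$M=\begin{bmatrix}0&-A^{\mathsf T}\\A&0\end{bmatrix},\qquad q=\begin{bmatrix}c\\-b\end{bmatrix}.$$

Given a barrier parameter $\mu_t$ and a step length $\alpha_t$, iteration $t$ solves

$$y_t\circ\Delta z+z_t\circ\Delta y=\mu_t\mathbf 1-z_t\circ y_t,\qquad \Delta y=M\Delta z+q+Mz_t-y_t,\tag{1}$$

and sets $(z_{t+1},y_{t+1})=(z_t,y_t)+\alpha_t(\Delta z,\Delta y)$. This is the Newton system of Qian et al. (2024), with their $\sigma\mu$ renamed $\mu_t$. Since $M$ is skew-symmetric, it has a unique solution when $z_t,y_t>0$.

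We call $(\alpha_t,\mu_t)_{t\ge0}$ the *schedule* and $\bar\mu_t=z_t^{\mathsf T}y_t/(n+m)$ the *duality measure*. A start is *constant* if $x_0,w_0,s_0,r_0$ are multiples of $\mathbf 1$.

> **Algorithm 1** Randomized practical IPM
>
> 1. Draw the four values of a positive constant start from a distribution with a density. Set $\mu_{-1}=\bar\mu_0$.
> 2. For $t=0,1,\dots$, draw independent $\sigma_t,\xi_t\in(0,1)$ from distributions with densities, and do the following.
>    - Set $\mu_t=\sigma_t\mu_{t-1}$ and solve (1).
>    - Find the largest step $\alpha$ that keeps $(z,y)\ge0$, taking $\alpha=1$ if every step does.
>    - Update with $\alpha_t=\xi_t\alpha$.

Fixing $\sigma_t=\sigma$ and $\xi_t=0.99$ gives the practical IPM of Qian et al. (2024, Algorithm 2). The distributions may be concentrated arbitrarily close to these values. The *log* up to time $T$ consists of $\alpha_0,\dots,\alpha_{T-1}$ and $\bar\mu_0,\dots,\bar\mu_T$.

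**Message-passing graph neural networks** The graph of $I$ has a node for each variable, a node for each constraint, and an objective node $o$. Initial features are functions of $c_i$ on variables and of $b_j$ on constraints, and a constant on $o$. A layer updates

$$h_i\leftarrow\mathsf{UPD}_{\rm v}\Big(h_i,\sum_jA_{ji}\,\mathsf{MSG}_{\rm c}(h_j),h_o\Big),\qquad h_j\leftarrow\mathsf{UPD}_{\rm c}\Big(h_j,\sum_iA_{ji}\,\mathsf{MSG}_{\rm v}(h_i),h_o\Big).$$

It also updates $h_o$ from the multisets of variable and constraint features. We write $f_i(I)$ for the scalar output at variable $i$.

**Color refinement** Color the variables by $c_i$ and, separately, the constraints by $b_j$. Repeatedly split nodes of equal color whose total edge weights into some color class differ (Grohe et al., 2014). By *colors* we mean the final classes. Two instances are compared by coloring their disjoint union. By induction over the layers, $f_i(I)$ depends only on the color of $i$ and on the number of nodes of each color in $I$.

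## 3 SIMULATING MPNNs VIA IPMs

We now state our results. The proofs are in Appendix A.

**Theoretical results** In the first theorem, the schedule is chosen before the network and the instances.

**Theorem 1.** *Draw a schedule with values in $(0,1)\times(0,\infty)$ such that every finite prefix has a density. Almost surely, the following holds.*

*Let $\mathcal K$ be a bounded family with nonzero costs, let $f$ be an MPNN with continuous message and update functions that does not use the objective node, and let $\delta>0$. Then there are a constant start, a time $T$, and reals $a_1,\dots,a_T$ such that, for every $I\in\mathcal K$, the iterates up to time $T$ are strictly positive and*

$$\Big\|f(I)-\sum_{t=1}^Ta_t\,x_t(I)\Big\|\le\delta.$$

*If $f$ uses the objective node, and this node aggregates by averaging over variables and over constraints, the same holds with each $a_t$ a fixed polynomial in the averages of $x_1,w_1,\dots,x_T,w_T$.*

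Some global input is needed in the last case, because under a fixed schedule different connected components do not interact.

The next two results concern Algorithm 1, whose step lengths adapt to the instance.

**Theorem 2.** *Let $I$ have nonzero costs and $k$ colors, and let $T\ge k+1$. The iterate $z_T$ of Algorithm 1 has a density on the $k$-dimensional space of vectors that are constant on colors. In particular, almost surely, two nodes carry the same entry of $z_T$ if and only if they have the same color.*

Since $z_T$ is a rational function of $2T+4$ parameters, a density requires $T\ge(k-4)/2$. The iteration count for the first assertion is therefore optimal up to a factor of about two.

**Theorem 3.** *Let $I$ and $I'$ have nonzero costs, let their union have $k$ colors, and let $T\ge k+1$. Run Algorithm 1 on both with the same random numbers. Almost surely, the logs up to time $T$ agree if and only if every color takes up the same fraction of the nodes in $I$ as in $I'$. In that case, a node of $I$ and a node of $I'$ carry the same entry of $z_T$ if and only if they have the same color.*

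Finally, the discrete iterates are essential, and so is some assumption on the data.

**Proposition 4.**

1. *There are infinitely many instances with positive $b$ and $c$ that share one primal–dual central path and are pairwise distinguished by color refinement.*
2. *If $b=0$ and $c=0$, then for a given start and schedule the duality measures do not depend on $A$.*

**Implications of the theoretical results** Fix $n$ and $m$, and let $T=2(n+m)+1$. There are only countably many rational instances, so one draw of the random numbers almost surely satisfies Theorem 3 for all pairs with nonzero costs. The output of *every* MPNN at variable $i$ is then a function of the log and the single number $(x_T)_i$. If neither $b$ nor $c$ has repeated entries, all colors are singletons, and the log determines the instance up to reordering rows and columns.

Theorem 2 also has consequences for imitation learning and for presolving. An architecture that reproduces the randomized iterates exactly must separate all colors. Moreover, the iterates from constant starts satisfy no polynomial identity beyond those implied by equal colors. Hence, no subspace smaller than the one given by color refinement contains them all.

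**Scope** These are expressivity results in exact arithmetic. The proof of Theorem 1 uses large initial slacks and large readout coefficients, and gives no useful bound on $T$. We make no claim for the unperturbed algorithm or for prescribed feasible starts.

Zero costs can be removed by adding a small constant to $c$, which does not change the colors. Linearity in the edge weights cannot be dropped. For constant $b$ and $c$, the matrices $\left[\begin{smallmatrix}1&3\\3&1\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}2&2\\2&2\end{smallmatrix}\right]$ have the same colors and hence the same iterates, while a nonlinear edge embedding separates them. For $0/1$ matrices, our colors are the usual Weisfeiler–Leman colors.

## 4 CONCLUSION

We proved a converse to the simulation of IPMs by MPNNs. With a generic schedule, one IPM run provides features from which MPNNs can be read out, and a slightly randomized practical IPM separates exactly what color refinement separates. It remains open how much numerical precision this requires, and whether IPMs for semidefinite problems similarly attain a higher-order Weisfeiler–Leman bound.

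## A Missing proofs

We first degenerate the Newton step to an explicit quadratic map and determine what this map can reach. The degeneration uses complex parameters that no solver would choose. We then transfer the conclusion to generic real schedules by algebraic arguments.

**The space of features** Fix a bounded family $\mathcal K$ with nonzero costs, possibly a single instance. Let $E$ be the Banach algebra of bounded complex functions on the variable and constraint nodes of all its instances. Then $q\in E$, and $M$ is a bounded operator on $E$.

Choose $\kappa>0$ such that no entry of $c$ equals an entry of $-\kappa b$ anywhere in the family. Let $K$ be the diagonal operator that is $1$ on variables and $\kappa$ on constraints, and put $\lambda=Kq$. The finitely many level sets of $\lambda$ are called *blocks*. Each block consists only of variables or only of constraints. The set $Z=\{\lambda=0\}$, which may be empty, consists of constraints.

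Let $\mathcal V$ be the smallest closed real subalgebra of $E$ that contains the indicators of the blocks and is invariant under $M$. By the Weierstrass theorem, a continuous function of finitely many elements of $\mathcal V$ lies in $\mathcal V$. Hence, $\mathcal V$ contains all features of continuous MPNNs that do not use the objective node.

For a single instance, a unital subalgebra is the space of vectors constant on the classes of a partition. Invariance under $M$ means that color refinement does not split this partition. So, in this case, $\mathcal V$ is the space of vectors constant on colors.

**An explicit iteration** Let $\rho=y_0-q-Mz_0$ and $\theta_t=\prod_{l<t}(1-\alpha_l)$. From (1),

$$y_t=q+Mz_t+\theta_t\rho,\qquad\big(D(y_t)+D(z_t)M\big)\Delta z=\mu_t\mathbf 1-z_t\circ(q+Mz_t).\tag{2}$$

Consider the start $z_0=0$, $y_0=\varepsilon^{-1}K^{-1}\mathbf 1$. Put

$$\tau_t=\varepsilon/\theta_t,\qquad h_t=\alpha_t\tau_t,\qquad K_\varepsilon=(K^{-1}-\varepsilon D(q))^{-1}.$$

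Multiplying the second equation of (2) by $h_tK_\varepsilon$ shows that $p=z_{t+1}-z_t$ satisfies

$$p=h_tK_\varepsilon\big[\mu_t\mathbf 1-z_t\circ(q+Mz_t)\big]-\tau_tK_\varepsilon\big[q\circ p+p\circ Mz_t+z_t\circ Mp\big].\tag{3}$$

Moreover, $\tau_0=\varepsilon$ and $\tau_{t+1}=\tau_t/(1-\alpha_t)=\tau_t^2/(\tau_t-h_t)$.

Now fix the $\mu_t$ and nonzero values $h_t$, and define $\alpha_t=h_t/\tau_t$. Each $\tau_t$ is a rational function of $\varepsilon$ that vanishes at $0$. Hence, $z_T$ is regular at $\varepsilon=0$, where (3) becomes the *explicit step*

$$z\ \mapsto\ z\circ(\mathbf 1-h\lambda-hKMz)+\nu K\mathbf 1,\qquad\nu=h\mu.\tag{4}$$

Let $\mathcal R$ be the closure of the set of points reachable from $0$ by explicit steps with complex $h\neq0$ and $\nu$. By continuity, $\mathcal R$ is invariant under (4) for all complex $h$ and $\nu$.

**Lemma 5.** *For every $g\in\mathcal V+i\mathcal V$, we have $\operatorname{dist}(g,2^N\mathcal R)\to0$ as $N\to\infty$.*

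*Proof.* Let $\mathcal C$ be the set of all $g\in E$ with this property. It is closed and contains $0$. For $g\in\mathcal C$, we write $z^N$ for points of $\mathcal R$ with $2^Nz^N\to g$. Let

$$\mathcal U=\{u\in E\text{ real}\mid\mathcal C+au\subseteq\mathcal C\text{ for all }a\in\mathbb C\}.$$

This is a closed real subspace, and it suffices to show $\mathcal V\subseteq\mathcal U$.

A *program* is a finite list of explicit steps with $\nu=0$ for which no vector $\mathbf 1-h\lambda$ has a zero entry. Each step multiplies $z$ entrywise by $\mathbf 1-h\lambda$ and by the *correction*

$$\mathbf 1-\frac{hKMz}{\mathbf 1-h\lambda}.$$

The *multiplier* of a program is the product of its factors $\mathbf 1-h\lambda$. Every vector that is a nonzero constant on each block, and equals $1$ on $Z$, is a multiplier. To see this, interpolate it by a polynomial in $\lambda$ with constant term $1$, and factor that polynomial over $\mathbb C$. For each block $S\ne Z$, fix programs $\Phi_S^{\pm}$ with multiplier $2^{\pm1}$ on $S$ and $1$ elsewhere.

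**Step 1: restriction to blocks.** Applying a fixed program to $z^N$ shows that $\mathcal C$ is invariant under every multiplier. The inverse of a multiplier is a multiplier, so real multipliers preserve $\mathcal U$. Using $\mathbf 1+\mathbf 1_S$, we get $\mathbf 1_S\circ\mathcal U\subseteq\mathcal U$ for $S\ne Z$, and then for $S=Z$ by subtraction. The steps with $h=0$ and $\nu=a2^{-N}$ give $K\mathbf 1\in\mathcal U$. Thus $\mathcal U$ contains the indicator of every block.

We next show that

$$u\circ Mv\in\mathcal U\qquad\text{for all }u,v\in\mathcal U.\tag{5}$$

By Step 1, we may assume that each of $u$ and $v$ is supported on one block. We may also assume that one block consists of variables and the other of constraints, since otherwise $u\circ Mv=0$.

**Step 2: $u$ is supported on a block $S\ne Z$.** Let $\ell\neq0$ and $K_S$ be the values of $\lambda$ and $K$ on $S$. Take $g\in\mathcal C$ and $\gamma\ne0$. Apply to $z^N$ the step with $\nu=0$ and $h=(1-\gamma2^{-N})/\ell$. The result $z'$ satisfies

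$$4^Nz'\to g\circ(\gamma\mathbf 1-K_SMg/\ell)\ \text{ on }S,\qquad2^Nz'\to g\circ(\mathbf 1-\lambda/\ell)\ \text{ off }S.$$

Now apply $\Phi_S^+$ exactly $N$ times. By induction over these $O(N)$ steps, all iterates have norm $O(2^{-N})$, and the accumulated correction is $1+O(N2^{-N})$. Hence, the vector formed by the two displayed limits lies in $\mathcal C$. A multiplier removes the factors $\gamma$ and $\mathbf 1-\lambda/\ell$. As $\gamma$ is arbitrary, $\mathcal C$ is invariant under

$$\Theta_\eta(g)=g+\eta\,\mathbf 1_S\circ g\circ Mg\qquad\text{for all }\eta\in\mathbb C.$$

For $a\in\mathbb C$, the points $\Theta_{a/\Lambda^2}\big(g+\Lambda(u+v)\big)-\Lambda(u+v)$ lie in $\mathcal C$. They converge to $g+a\,u\circ Mv$ as $\Lambda\to\infty$, which proves (5) in this case.

**Step 3: $u$ is supported on $Z$.** Then $v$ is supported on a block $S$ of variables, with value $\ell\ne0$. Fix a program $\Psi$ with multiplier $\mathbf 1$. For $g=(x,w)\in\mathcal C$, apply to $z^N$ first $N$ copies of $\Phi_S^+$, then $\Psi$, and then $N$ copies of $\Phi_S^-$. The total multiplier is $\mathbf 1$.

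Index the steps by integers $t$, so that $\Psi$ starts at $t=0$. Let $\gamma_t$ be $2^{-N}$ times the product of the factors $1-h_l\ell$ over $l<t$. Then $\gamma_0=1$, neither $h_t$ nor $\gamma_t$ depends on $N$, and $\gamma_t$ decays geometrically as $t\to\pm\infty$. Off $S$, all partial multipliers are bounded independently of $N$.

Suppose that the accumulated corrections on variables are at most $2$ in modulus up to some step. Until then, the variable part at step $t$ has norm $O(|\gamma_t|+2^{-N})$. These norms have a bounded sum, so the accumulated corrections on constraints are bounded. The constraint part therefore has norm $O(2^{-N})$. In turn, the accumulated corrections on variables are $1+O(N2^{-N})$ through the next step. For large $N$, these estimates thus hold throughout, by induction.

In particular, the variable part at step $t$ is $\gamma_t(\mathbf 1_S\circ x+o(1))+O(2^{-N})$, uniformly in $t$. The total correction at constraint $j$ therefore converges uniformly to $G_{\lambda_j}\big((A(\mathbf 1_S\circ x))_j\big)$, where

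$$G_\beta(\xi)=\prod_{t\in\mathbb Z}\Big(1-\frac{\kappa h_t\gamma_t\,\xi}{1-h_t\beta}\Big)$$

is entire and $G_\beta(0)=1$. Writing $G$ for the entrywise application of these functions, $\mathcal C$ is invariant under

$$(x,w)\mapsto\big(x,\ w\circ G(A(\mathbf 1_S\circ x))\big).\tag{6}$$

*We can choose $\Psi$ so that $G_0$ is not even.* Take distinct small $h,h'>0$. Let $\Psi$ consist of these two steps, in either order, followed by one fixed program that cancels their multiplier. The quotient of the two resulting functions $G_0$ is

$$\frac{(1-\kappa h\xi)\,(1-\kappa h'(1-h\ell)\xi)}{(1-\kappa h'\xi)\,(1-\kappa h(1-h'\ell)\xi)}.$$

It vanishes at $1/(\kappa h)$ and not at $-1/(\kappa h)$, so the two functions are not both even. Fix an order for which $G_0(\xi)=\sum_dg_d\xi^d$ is not even.

Next, multiply $x$ on $S$ by $\zeta\ne0$, add $\eta v$, apply (6), subtract $\eta v$, and divide by $\zeta$ on $S$. Letting $\zeta\to0$ shows that $\mathcal C$ is invariant under

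$$(x,w)\mapsto(x,\ w\circ G(\eta Av)).\tag{7}$$

We claim that $\mathcal C$ is invariant under adding any complex multiple of $g_d\,u\circ(Av)^d$. For $d=0$, this says $u\in\mathcal U$. For $d>0$, add $a\eta^{-d}u$, apply (7), and use the induction hypothesis to subtract

$$a\sum_{l<d}\eta^{l-d}g_l\,u\circ(Av)^l.$$

As $\eta\to0$, the net effect is to add $a\,g_d\,u\circ(Av)^d$, which proves the claim.

Choose an odd $d$ with $g_d\ne0$. The elements of $\mathcal U$ supported on $Z$ are closed under multiplication by $(Av)^d$, and hence by real polynomials in $(Av)^d$. Since $Av$ is real and bounded and $d$ is odd, $Av$ is a uniform limit of such polynomials. This completes the proof of (5).

**Step 4: closure.** Let $\mathcal A$ be the set of real $g\in E$ with $g\circ\mathcal U\subseteq\mathcal U$. It is a closed algebra, and it contains the block indicators by Step 1. We have $\mathcal A\subseteq\mathcal U$ because $\mathbf 1\in\mathcal U$, and $M\mathcal U\subseteq\mathcal A$ by (5). So $\mathcal A$ is invariant under $M$, and $\mathcal V\subseteq\mathcal A\subseteq\mathcal U$. ∎

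We now transfer the lemma to real runs.

**Proof of Theorem 1.** *Formal expansion.* Consider formal *terms* built from a symbol $\mathsf e$, a unary symbol $\mathsf Q$, and a binary symbol $\mathsf B$. The degree $|\varphi|$ of a term $\varphi$ is its number of symbols. For a diagonal operator $H$, evaluate $\varphi(H)\in E$ by

$$\mathsf e=H\mathbf 1,\qquad\mathsf Q(u)=H(q\circ u),\qquad\mathsf B(u,v)=H(u\circ Mv).$$

With $H=K_\varepsilon$, equation (3) reads

$$p=h\big[\mu\mathsf e-\mathsf Q(z)-\mathsf B(z,z)\big]-\tau\big[\mathsf Q(p)+\mathsf B(p,z)+\mathsf B(z,p)\big].$$

For a formal series $z=\sum_\varphi\omega_\varphi\varphi$, this determines the coefficients of $p$ by induction on the degree.

Fix $L$ and keep the terms of degree at most $L$. Give $\tau$ weight $1$ and $\omega_\varphi$ weight $|\varphi|$. For fixed $(\alpha,\mu)$ with $\alpha\ne1$ and $h=\alpha\tau$, one iteration acts on the state $(\tau,\omega)$ as follows. It divides $\tau$ by $1-\alpha$. It adds to each $\omega_\varphi$ a homogeneous polynomial of weight $|\varphi|$ in $\tau$ and the coefficients of lower degree. This is an invertible, weight-preserving polynomial map, and it does not depend on the instances.

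Let $\omega^{(t)}$ be the coefficient vector after $t$ iterations from the state $(1,0)$. Let $\Omega_L$ be the complex span of these vectors, over all $t$ and all complex schedules with every $\alpha_l\neq1$. We need three facts.

- *The space $\Omega_L$ contains the homogeneous components of its elements.* Prepending the step $(\alpha,\mu)=(1-1/a,0)$ replaces the initial state by $(a,0)$. This multiplies each later $\omega_\varphi$ by $a^{|\varphi|}$. Now vary $a$.

- *The space $\Omega_L$ contains the truncated coefficient vector of every point reached by explicit steps with $h_t\ne0$.* Start from $(a,0)$, take $\alpha_t=h_t/\tau_t$, and let $a\to0$. All $\tau_t$ tend to $0$, and $\Omega_L$ is closed because it is finite-dimensional.

- *For almost every real schedule, the vectors $\omega^{(t)}$ of that one schedule span $\Omega_L$.* Fix a reachable state. Consider the polynomials of weight at most $L$ that vanish on it and on all states reachable from it. They form a finite-dimensional space, which composition with any step maps injectively into itself. So the space is also invariant under inverse steps, and its elements vanish on everything reachable from $(1,0)$. Applying this to linear forms in $\omega$ shows that the continuations of any finite schedule span $\Omega_L$. We can therefore extend a schedule until its own vectors span $\Omega_L$. The corresponding minor is a nonzero rational function of the schedule, so it is nonzero almost everywhere.

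Fix a schedule that has the last property for every $L$. This is an event of probability one that does not depend on $\mathcal K$ or $f$.

*Approximation.* Run this schedule from $z_0=0$, $y_0=\varepsilon^{-1}K^{-1}\mathbf 1$, with $\varepsilon>0$ small. Regard the $\tau_l$ and $h_l$ in (3) as independent variables. By the Neumann series, $z_t$ is a bounded holomorphic $E$-valued function of them near $0$, uniformly for $K_\varepsilon$ near $K$. Its Taylor series is the formal series above. Since $\tau_l$ and $h_l$ are now fixed multiples of $\varepsilon$, we obtain

$$z_t=\sum_{|\varphi|\le L}\varepsilon^{|\varphi|}\,\omega^{(t)}_\varphi\,\varphi(K_\varepsilon)+O(\varepsilon^{L+1})\qquad\text{in }E.\tag{8}$$

Let $\omega\in\Omega_L$ be homogeneous of degree $d$, and write it as a finite sum $\sum_ta_t\omega^{(t)}$. By (8),

$$\varepsilon^{-d}\sum_ta_tz_t\ \longrightarrow\ \sum_\varphi\omega_\varphi\,\varphi(K)\qquad\text{as }\varepsilon\to0.$$

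A point reached by finitely many explicit steps involves only finitely many terms. By the first two facts, with $L$ large enough, it is a finite sum of such limits. By Lemma 5, multiples of these points approximate every $g\in\mathcal V$. Hence, for each $g\in\mathcal V$ there is a $T$ such that, for all small $\varepsilon$, some linear combination of $z_1,\dots,z_T$ is within $\delta/2$ of $g$. Taking real parts makes its coefficients real.

*Positivity.* For $1\le t\le T$, we have

$$z_t=\varepsilon\Big(\sum_{l<t}\alpha_l\mu_l/\theta_l\Big)K\mathbf 1+O(\varepsilon^2),\qquad\tau_ty_t=K^{-1}\mathbf 1+O(\varepsilon).$$

For fixed small $\varepsilon$, both are positive and bounded away from zero on all of $\mathcal K$. The iterates depend continuously on $z_0$ in $E$. We may therefore replace $z_0=0$ by a small positive constant, keeping positivity and an error of at most $\delta$. Choosing $g=f$ and restricting to variables proves the first assertion.

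*The objective node.* Consider finite sums of functions $\pi\cdot g$, where $g\in\mathcal V$ and $\pi$ is a product of per-instance averages of elements of $\mathcal V$ over variables or constraints. Their closure is an algebra that is invariant under $M$ and under both averages. It therefore contains $f$. An approximating sum involves finitely many elements of $\mathcal V$. Approximating all of them by the same run, as above, gives the second assertion. ∎

**Proof of Theorem 2.** Write $\mathcal V_{\mathbb C}=\mathcal V+i\mathcal V$. If $z,y\in\mathcal V_{\mathbb C}$, then $D(y)+D(z)M$ preserves $\mathcal V_{\mathbb C}$, and so does its inverse when it exists. Hence, all iterates and Newton directions from a constant start lie in $\mathcal V_{\mathbb C}$. They are rational functions of the start $\pi\in\mathbb C^4$ and the schedule. We use the standard fact that a rational map has Zariski-dense image exactly when its Jacobian is surjective at a generic point.

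*Full rank at some time.* Suppose that a nonzero polynomial on $\mathcal V_{\mathbb C}$ vanishes on $\mathcal R$. By Lemma 5, its lowest nonzero homogeneous part vanishes on $\mathcal V_{\mathbb C}$, a contradiction. So $\mathcal R$ is Zariski dense.

Let $P_T(h,\mu)$ be the result of $T$ explicit steps from $0$. The Zariski closures of the images of the polynomial maps $P_T$ are irreducible and increasing. They therefore equal $\mathcal V_{\mathbb C}$ for all large $T$. For such $T$, the Jacobian of $P_T$ has rank $k$ at a point with all $h_t\neq0$.

By regularity of (3) at $\varepsilon=0$, the Jacobian of $z_T$ with respect to $(h,\mu)$ has rank $k$ there for small $\varepsilon\ne0$. By the chain rule, so does its Jacobian with respect to $(\alpha,\mu)$. Thus, the pairs $(\pi,z_T)$ are Zariski dense in $\mathbb C^4\times\mathcal V_{\mathbb C}$ for all large $T$.

*Time $k+1$ suffices.* Let $Y_T$ be the Zariski closure of the set of states $(\pi,\theta_T,z_T)$. It is irreducible, and $Y_T\subseteq Y_{T+1}$ because $\alpha_T=0$ is allowed. By (2), $Y_{T+1}$ is the closure of the image of $Y_T\times\mathbb C^2$ under a rational map that does not depend on $T$. This map is defined generically there, since $Y_T$ contains the positive starts.

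Consequently, once two consecutive sets are equal, the sequence is constant. Until then, the dimension increases strictly. Since $\dim Y_0=4$ and $\dim Y_T\le k+5$, we get

$$Y_T=Y_{k+1}\qquad\text{for all }T\ge k+1.\tag{9}$$

So, for every $T\ge k+1$, the real map from the start and the schedule to $z_T\in\mathcal V$ is a submersion outside a null set. It therefore sends distributions with a density to distributions with a density.

In Algorithm 1, the start has a density. Given the past, $\mu_t$ has a density, and given also $\mu_t$, so does $\alpha_t$. Hence, the parameters have a joint density, and $z_T$ has a density on $\mathcal V$. In particular, it almost surely avoids the finitely many hyperplanes on which two colors have equal entries. ∎

**Proof of Theorem 3.** Work on the disjoint union of $I$ and $I'$. Let $p_C$ and $p'_C$ be the fractions of their nodes that have color $C$. Under a common start and schedule, (2) and $z^{\mathsf T}Mz=0$ give

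$$\bar\mu_T(I)-\bar\mu_T(I')=\sum_C(p_C-p'_C)\,(z_T)_C\,(q_C+\theta_T\rho_C).\tag{10}$$

Suppose that $p=p'$. Then the initial duality measures agree, and both instances contain the same colors. By induction, their largest feasible steps agree, so the two runs use the same schedule. By (10), the logs agree. This common schedule has a density, so the proof of Theorem 2, applied to the union, gives the assertion about nodes.

Suppose that $p\neq p'$, and take $T$ large. Multiply (10) by $\tau_T$ and pass to the explicit iteration by letting $\varepsilon\to0$. The limit is

$$\sum_C(p_C-p'_C)\,K_C^{-1}\,P_T(h,\mu)_C.$$

This is not identically zero, because $P_T$ has dense image. So the polynomial in (10) does not vanish on $Y_T$. By (9), it is a nonzero rational function of the start and the schedule for every $T\ge k+1$.

If the logs agree up to time $T$, both runs have used the schedule of the run on $I$, and this rational function vanishes at it. Since the start and that schedule have a joint density, this has probability zero. ∎

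**Proof of Proposition 4.** For the first part, take $b=(4,2)$, $c=(2,1)$, and

$$A_a=\begin{bmatrix}4&0\\0&1\end{bmatrix}+a\begin{bmatrix}4&-2\\-2&1\end{bmatrix},\qquad a\in[-1,0].$$

For $\mu>0$, let $u>1$ solve $\mu/u+\mu/(u-1)=2$, and put $v=\mu/(4(u-1))$. For every $a$, the vectors $x=(u,2u)$ and $w=(v,2v)$ have the slacks

$$r=(4(u-1),\,2(u-1)),\qquad s=(2-4v,\,1-2v).$$

All four complementary products equal $\mu$, so this is the point of the central path at $\mu$, independently of $a$. However, the weight between the constraint with right-hand side $4$ and the variable with cost $2$ is $4+4a$. Color refinement therefore distinguishes all values of $a$.

For the second part, let $q=0$. Summing the entries of the second equation in (2) and using skew-symmetry gives $\theta_t\rho^{\mathsf T}\Delta z=(n+m)\mu_t$. Since $z_t^{\mathsf T}y_t=\theta_t\rho^{\mathsf T}z_t$, we obtain

$$\bar\mu_{t+1}=(1-\alpha_t)(\bar\mu_t+\alpha_t\mu_t),$$

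which does not involve $A$. ∎
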